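# Accelerated Early Stopping: Optimal Damping, Restarts, and the Price of Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped momentum methods imitate ridge regression much sooner than gradient descent does, but less faithfully. We ask which momentum schedule imitates it best within a given running time, in the worst case over designs. The answer is to use no friction and to restart periodically. This follows from a sharp comparison theorem covering every nonnegative damping schedule. For Nesterov's iteration, periodic restarting is the exact and unique minimax schedule along an infinite family of iteration budgets and signal-to-noise ratios. We also determine the trade-off between running time and risk inflation, with its sharp constant, for damped flows, for Nesterov's iteration, and for the heavy ball method with arbitrary step sizes and momenta.

## 1 INTRODUCTION

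Momentum (Polyak, 1964; Nesterov, 1983) was designed to drive a loss down quickly. When a method is stopped early, its momentum schedule also determines how it regularizes, and a schedule that is good for the first task need not be good for the second.

Sheng and Ali (2022) quantified this for least squares. Suitably stopped, gradient flow has at most 1.0786 times the Bayes risk of the best ridge estimator, on every design. The continuous-time limit of Nesterov's method, with damping $3/t$, stops quadratically sooner, but their constant for it is 1.5991. For constant damping their bound grows with the condition number. These results leave open how much of the loss is the price of speed, and how much comes from the choice of damping.

In this paper, we optimize over all schedules and answer that question.

**Summary of Contributions.** Below, $\lambda$ is the optimal ridge parameter and $\rho_*\approx1.0786$ is the gradient flow constant.

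- We prove that periodic restarts of the frictionless flow are extremal among all damping schedules (Theorem 1). In particular, until a damped flow overshoots, a restarted flow running at most one period longer has no greater Bayes risk, design by design (Corollary 1).
- We show that the least worst-case risk inflation attainable in time $T$ is $\rho_*+(K+o(1))/(\lambda T^2)$, for an explicit $K\approx0.0907$. Constant damping pays at least $3K/2$, and damping $\alpha/t$ at least $3K$, however they are tuned (Theorem 2).
- For Nesterov's iteration, we identify the exact minimax momentum sequence for an infinite family of budgets and values of $\lambda$. Every coefficient is one, except for a zero every $m$ steps (Theorem 3). Throughout the accelerated regime, the sharp constant is again $K$ (Theorem 4).
- For the heavy ball method with free step sizes and momenta, the sharp constant is $\frac38(1-\xi^{-4})K\approx0.0176$, where $\xi\tanh\xi=1$ (Theorem 5).

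Decimal values are given for orientation. The proofs do not rely on numerical optimization.

**Outline.** Section 2 sets up the problem and reviews related work. Sections 3, 4 and 5 treat damped flows, Nesterov's iteration and the heavy ball method. Section 6 concludes, and the appendix contains the remaining proofs.

## 2 BACKGROUND

### 2.1 Least Squares, Ridge Regression, and Risk Inflation

Let $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and $\varepsilon\sim(0,\sigma^2I)$. Let $\hat\Sigma=X^TX/n$ have eigenpairs $(s_i,v_i)$. A *shrinkage map* $g$, with $g(0)=1$, defines the estimator
$$\hat\beta=(X^TX)^+(I-g(\hat\Sigma))X^Ty .$$
Ridge regression has $g(s)=\lambda/(\lambda+s)$. The bias-variance decomposition reads
$$\mathbb E\|\hat\beta-\beta_0\|_2^2=\sum_i\Big((v_i^T\beta_0)^2g(s_i)^2+\frac{\sigma^2}{n}\frac{(1-g(s_i))^2}{s_i}\Big),$$
with $0/0=0$. Write
$$x=s/\lambda,\qquad \Delta(s)=(1+x)g(s)-1 .$$
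Under the prior $\beta_0\sim(0,(r^2/p)I)$, and with $\lambda=\sigma^2p/(r^2n)$, completing the square gives the Bayes risk
$$\frac{\sigma^2}{n}\sum_i\frac1{s_i+\lambda}\Big(1+\frac{\Delta(s_i)^2}{s_i/\lambda}\Big).\tag{1}$$
Ridge has $\Delta=0$. The largest ratio of Bayes risks, over designs with $\|\hat\Sigma\|\le L$, is therefore
$$\rho(g)=1+\sup_{0<s\le L}\frac{\Delta(s)^2}{x}.\tag{2}$$
The designs $\hat\Sigma=sI$ show that (2) is tight. We call $\rho$ the *risk inflation*, and we allow $L=\infty$. Schedules may depend on $\lambda$ and $L$ but, like the optimal ridge parameter, not on the design itself.

There is also a version without a prior. Comparing biases and variances separately, the largest ratio to the risk of ridge at $\lambda$, over all such designs and all $\beta_0$ and $\sigma$, is
$$\bar\rho(g)=\sup_{0<s\le L}\max\{(1+\Delta)^2,\ (1-\Delta/x)^2\}.\tag{3}$$

We call a nonconstant $g$ *real-rooted* if $g(s)=\prod_j(1-s/\zeta_j)$ with $0<\zeta_1\le\zeta_2\le\cdots$. We then put
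$$c(g)=\sum_j\zeta_j^{-1},\qquad d(g)=\sum_j\zeta_j^{-2},$$
so that $-\log g(s)=cs+ds^2/2+\cdots$. Both quantities add when maps are multiplied, and $d\le c^2$.

### 2.2 Gradient Flow

Gradient flow has $g=e^{-cx}$, for which
$$\Delta/\sqrt x=E_c(x):=\frac{(1+x)e^{-cx}-1}{\sqrt x}.$$
Let $0<c<1$. Then $E_c$ is first positive and then negative, and tends to zero at both ends. Its critical points solve $e^{cx}-1+(1-2c)x-2cx^2=0$. The left side has positive third derivative and vanishes at zero, so $E_c$ has exactly one maximum and one minimum.

As $c$ increases through $(0,1)$, the height of the maximum falls from $\infty$ to $0$ and the depth of the minimum grows. They agree at a unique $c_*$, which minimizes $\sup|E_c|$. Let $M_*$ be their common value and $x_1<x_2$ their locations. Define
$$\rho_*=1+M_*^2,\qquad a_i=\sqrt{x_i}\,(1+x_i)e^{-c_*x_i},$$
$$B=\frac{M_*a_1a_2(x_2-x_1)}{a_1+a_2},\qquad K=\frac43Bc_*^3 .$$
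Numerically, $c_*\approx0.457$, $x_1\approx0.68$, $x_2\approx9.79$ and $B\approx0.712$. The number $\rho_*$ is the min-max value computed by Sheng and Ali (2022).

### 2.3 Damping Schedules

A *schedule* of duration $T$ has two ingredients. The first is a friction $\gamma\ge0$ on $[0,T]$, locally integrable off a finite set. The second is a finite set of *kicks*, which multiply the velocity by $\eta_j\in[0,1]$ at times $t_j$. A kick with $\eta_j=0$ is a *restart*. Between kicks,
$$\ddot\beta+\gamma(t)\dot\beta=\tfrac1nX^T(y-X\beta),\qquad\beta(0)=\dot\beta(0)=0 .$$
Precisely, the shrinkage map is $g(s)=u(T)$, where $u(0)=1$ and
$$\dot u(t)=-s\int_0^tW(t,t')u(t')\,dt',\qquad W(t,t')=e^{-\int_{t'}^t\gamma}\prod_{t'<t_j\le t}\eta_j .\tag{4}$$
This class includes heavy ball flow, where $\gamma$ is constant, and the flow of Su et al. (2014), where $\gamma=3/t$. Joining two schedules by a restart multiplies their maps. In particular, $N$ frictionless periods of length $\ell$ give $g(s)=\cos^N(\ell\sqrt s)$.

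### 2.4 Related Work

**Accelerated methods.** Restarts are a standard way to speed up optimization (O'Donoghue and Candès, 2015). Frictionless flows with restarts were studied as optimizers by Teel et al. (2019), J.-K. Wang (2024) and X. Wang et al. (2026). The algorithm is thus known, and what we add is its statistical extremality. Kindermann (2021) factored the residual polynomials of Nesterov's method, and we use his factorization in Section 4. Optimal methods for a given spectral density or random design are studied by Scieur and Pedregosa (2020) and Celentano et al. (2020).

**Implicit regularization.** Ali et al. (2019) bounded the risk of gradient flow by that of ridge. Sheng and Ali (2022) sharpened their Bayes constant and treated two particular damping schedules. L. Wang et al. (2022) report the constant 1.035 for a flow whose friction is a matrix depending on the eigenvalues, which is not a schedule in our sense. Pagliana and Rosasco (2019) and Kindermann (2021) prove rates for accelerated methods, which do not separate schedules at the level of constants.

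The bound $g(s)\le e^{-cs}$ before the first zero is familiar from the analysis of conjugate gradients (see Hucker et al., 2025). Theorem 1 sharpens it by taking the running time into account. We know of no earlier solution to the problem of optimizing (2) or (3) over schedules.

## 3 DAMPED FLOWS

### 3.1 A Comparison Theorem

We start with a standard Sturm–Liouville fact, proved in the appendix.

**Lemma 1 (Real zeros).** *The map of every schedule is real-rooted. It is a locally uniform limit of maps of schedules with the same duration, bounded friction and no kicks.*

Let $\Lambda(z)=-\log\cos z$ and
$$f(z)=\frac{\Lambda(z)}z=\int_0^1\tan(tz)\,dt .$$
This is an increasing bijection from $[0,\pi/2)$ to $[0,\infty)$. Given $T$ and $0<s<\zeta_1$, there is therefore a unique $\ell(s)\in(0,\pi/(2\sqrt s))$ with
$$g(s)=\cos\big(\ell(s)\sqrt s\big)^{T/\ell(s)}=\exp\big(-T\sqrt s\,f(\ell(s)\sqrt s)\big).\tag{5}$$
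We call $\ell(s)$ the *effective period*. It is the restart period that would produce the same shrinkage at $s$ in time $T$. A larger period means a smaller value of $g$. By continuity, we set $\ell(0)=2c(g)/T$.

**Theorem 1 (Comparison with periodic restarts).** *For every schedule of duration at most $T$, the effective period is nondecreasing on $[0,\zeta_1)$. Consequently,*
$$d(g)\ge\frac43\,\frac{c(g)^3}{T^2}.\tag{6}$$
*For $N$ frictionless periods of length $T/N$, the effective period is constant and (6) is an equality.*

**Proof.** By Lemma 1, we may assume bounded friction and no kicks. Let $T_0\le T$ be the duration. Fix $s=\omega^2\in(0,\zeta_1)$ and put $\psi(\omega)=-\log g(\omega^2)$. All integrals are over $[0,T_0]$.

*Step 1: two angles.* Let $u$ and $v$ solve $\ddot u+\gamma\dot u+su=0$, with
$$u(0)=1,\quad\dot u(0)=0,\qquad v(T_0)=0,\quad\dot v(T_0)=-1 .$$
Their Prüfer angles, given by $\tan\theta=-\dot u/(\omega u)$ and $\tan\phi=-\omega v/\dot v$, satisfy
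$$\dot\theta=\omega-\gamma\sin\theta\cos\theta,\qquad\dot\phi=-\omega+\gamma\sin\phi\cos\phi,\qquad\theta(0)=\phi(T_0)=0 .$$
Both are nonnegative. The angle $\theta(T_0)$ is continuous in $\omega$, vanishes at $\omega=0$, and cannot equal $\pi/2$ while $g>0$. Hence $\theta(T_0)<\pi/2$. Since $\theta$ and $\pi/2-\phi$ solve the same scalar equation, they never cross. Thus $z:=\theta+\phi<\pi/2$ throughout.

*Step 2: two identities.* Put $a=\tan\theta$ and $b=\tan\phi$. Then $ab<1$, the product $ab$ vanishes at both endpoints, and
$$\frac{d}{dt}(ab)=\omega(b-a)(1-ab).$$
Integrating the derivatives of $\log(1-ab)$ and $1/(1-ab)$ gives
$$\int a=\int b,\qquad\int\frac a{1-ab}=\int\frac b{1-ab}.$$
Let $\Gamma(t)=\exp\int_0^t\gamma$. The Wronskian $\Gamma(\dot uv-u\dot v)$ is constant and equals $\Gamma(T_0)g(s)$. With $\partial_su$ in place of $u$, it has time derivative $-\Gamma uv$, so $\Gamma(T_0)g'(s)=-\int\Gamma uv$. Dividing,
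$$-\frac{g'(s)}{g(s)}=\int\frac{uv}{\dot uv-u\dot v}=\frac1\omega\int\frac b{1-ab}.$$
Also $\psi=-\int\dot u/u=\omega\int a$. Symmetrizing both formulas in $a$ and $b$, we obtain
$$\psi=\frac\omega2\int(\tan\theta+\tan\phi),\qquad\psi'=\int\tan z .\tag{7}$$

*Step 3: friction acts in one direction.* Put $w=\theta-\phi$ and
$$\Phi=wf(z)-\Lambda(\theta)+\Lambda(\phi).$$
This vanishes when $\theta=0$ or $\phi=0$, hence at both endpoints. We have
$$\dot w=2\omega-\gamma\sin z\cos w,\qquad\dot z=-\gamma\cos z\sin w,$$
and $\sin^2\theta+\sin^2\phi=1-\cos z\cos w$. Therefore
$$\dot\Phi=\omega\big(2f(z)-\tan\theta-\tan\phi\big)-\gamma H(z,w),$$
where
$$H(z,w)=\big(f(z)\sin z+\cos z\big)\cos w+f'(z)\cos z\cdot w\sin w-1 .\tag{8}$$
Helper Lemma 3 in the appendix shows that $H\ge0$ for $|w|\le z$. Integrating and using (7) gives $\psi\le\omega\int f(z)$.

*Step 4: Jensen's inequality.* Extend $z$ by zero to $[0,T]$. By (5) and Step 3, the mean of $f(z)$ over $[0,T]$ is at least $f(\ell\omega)$. By Lemma 3, $\tan\circ f^{-1}$ is convex and increasing, so (7) gives $\psi'\ge T\tan(\ell\omega)$. On the other hand, differentiating $\psi=T\omega f(\ell\omega)$ gives
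$$\psi'=T\tan(\ell\omega)+T\omega^2f'(\ell\omega)\frac{d\ell}{d\omega}.$$
Hence $d\ell/d\omega\ge0$.

Finally, with $\ell_0=2c/T$,
$$\psi\ge T\omega f(\ell_0\omega)=cs+T\ell_0^3s^2/12+O(s^3).$$
Comparing coefficients of $s^2$ gives (6). For periodic restarts, the last display is an equality. ∎

### 3.2 Risk on a Fixed Design

Theorem 1 says that, before its first zero, every map crosses the restart maps from above. Restart maps in turn cross the ridge map from above. This gives a comparison that involves no worst case.

**Corollary 1 (Dominance before overshoot).** *Fix $\lambda$ and a schedule of duration $T$ whose map has first zero $\zeta_1$. There are $N$ and $\ell$, with $N\ell<T+\ell$, such that $N$ frictionless periods of length $\ell$ have no greater Bayes risk on every design with $\|\hat\Sigma\|<\zeta_1$.*

**Proof.** The function $\log((1+x)g)$ is strictly concave on $[0,\zeta_1)$, vanishes at $0$, and tends to $-\infty$. Let $s_0\ge0$ be its largest zero.

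For $T'\ge T$, let $\ell_{T'}$ be the effective period at $s_0$ computed with $T'$. It is continuous and decreasing in $T'$. Take the least $T'\ge T$ for which $N=T'/\ell_{T'}$ is an integer, and set $\ell=\ell_{T'}$. Then $N-1<T/\ell_T\le T/\ell$.

Let $h(s)=\cos^N(\ell\sqrt s)$. By Theorem 1, $h$ has no zero in $[0,\zeta_1)$, we have $g\ge h$ on $[0,s_0]$, and $g\le h$ on $[s_0,\zeta_1)$. The concave function $\log((1+x)h)$ vanishes at $0$ and $s_0$. If $s_0=0$, its initial slope is nonpositive, because $c(h)=c(g)$. In either case $h$ lies between $g$ and the ridge map on $[0,\zeta_1)$. Now apply (1). ∎

### 3.3 Risk Inflation Under a Time Budget

In asymptotic arguments we rescale so that $\lambda=1$, and write $R=L/\lambda$. The next lemma says that the excess of $\rho$ over $\rho_*$ is governed by $d$. Its proof is in the appendix. Put $\bar x=(a_1x_1+a_2x_2)/(a_1+a_2)$.

**Lemma 2 (The cost of curvature).** *If $R\ge x_2$, every real-rooted map has $\rho>\rho_*$. Along a sequence of real-rooted maps, with $R\to\infty$ or $R=\infty$, the following hold.*

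*(a) If $\rho\to\rho_*$, then $c\to c_*$, $d\to0$, and $\rho\ge\rho_*+(B+o(1))d$.*

*(b) Suppose that $d\to0$, that $e:=c+\bar xd/2-c_*\to0$, and that $\sup_{0<s\le R}s|g(s)|=O(1)$. Then $\rho\le\rho_*+(B+o(1))d+O(|e|)$.*

**Theorem 2 (The price of speed).** *Let $L=\infty$ and $\tau=T\sqrt\lambda\to\infty$. Over all schedules of duration at most $T$,*
$$\inf\rho=\rho_*+\frac{K+o(1)}{\tau^2}.$$
*Without kicks, the infimum over constant frictions is at least $\rho_*+(3K/2-o(1))/\tau^2$. The infimum over frictions $\alpha/t$ is at least $\rho_*+(3K-o(1))/\tau^2$.*

**Proof.** For the lower bounds, it suffices to consider sequences with $\rho\le\rho_*+O(\tau^{-2})$, to which Lemma 2(a) applies. The general lower bound then follows from (6). The matching upper bound is helper Lemma 4.

For $\gamma=\alpha/t$ and duration $T_0\le\tau$, the power series solution is
$$g(s)=1-\frac{T_0^2s}{2(\alpha+1)}+\frac{T_0^4s^2}{8(\alpha+1)(\alpha+3)}-\cdots .$$
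Hence $d=4c^3/(T_0^2+4c)\ge(4-o(1))c_*^3/\tau^2$.

For constant $\gamma$, expand $-\dot u/u=h_1s+h_2s^2+\cdots$. Then $h_1(0)=h_2(0)=0$ and
$$\dot h_1=1-\gamma h_1,\qquad\dot h_2=h_1^2-\gamma h_2,\qquad c=\int h_1,\qquad d=2\int h_2 .$$
Since $d\to0$, (6) forces $T_0\to\infty$. Since $c=(\gamma T_0-1+e^{-\gamma T_0})/\gamma^2$ stays bounded, $\gamma T_0\to\infty$. It follows that $c\sim T_0/\gamma$ and $d\sim2T_0/\gamma^3\ge(2-o(1))c_*^3/\tau^2$. ∎

To come equally close to $\rho_*$, damping $\alpha/t$ thus needs asymptotically at least $\sqrt3$ times as long as the best schedule.

The schedules in Lemma 4 are periodic frictionless restarts for all but a vanishing fraction of the time. A few damped periods are needed because $\cos^N(\ell\sqrt s)$ returns to $\pm1$ at $s=\pi^2/\ell^2$. Nesterov's iteration suppresses these returns by itself, which leads to an exact result.

## 4 NESTEROV ACCELERATION

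### 4.1 Reduction to a Flow

Take step size $1/L$, momenta $\eta_1,\dots,\eta_{k-1}\in[0,1]$, and $\beta^{(0)}=\tilde\beta^{(0)}=0$. The iteration is
$$\beta^{(j+1)}=\tilde\beta^{(j)}+\frac1{nL}X^T(y-X\tilde\beta^{(j)}),\qquad\tilde\beta^{(j)}=\beta^{(j)}+\eta_j(\beta^{(j)}-\beta^{(j-1)}).$$
Write $s=L\sin^2\vartheta$, with $\vartheta\in[0,\pi/2]$. As in Kindermann (2021), substitution shows that the map of $\beta^{(k)}$ is
$$g(s)=\cos^k\vartheta\cdot q_k(\vartheta),\qquad q_{j+1}=(1+\eta_j)\cos\vartheta\,q_j-\eta_jq_{j-1},\tag{9}$$
where $q_0=1$ and $q_1=\cos\vartheta$.

Now consider the frictionless flow at eigenvalue $\vartheta^2$, with kick $\eta_j$ at time $j$. It satisfies
$$u(j+1)=u(j)\cos\vartheta+\eta_j\dot u(j-)\frac{\sin\vartheta}\vartheta,\qquad u(j-1)=u(j)\cos\vartheta-\dot u(j-)\frac{\sin\vartheta}\vartheta .$$
Eliminating $\dot u(j-)$ gives the recurrence in (9). So $q_k$ is exactly the map of a schedule of duration $k$, evaluated at $\vartheta^2$. By Lemma 1 its zeros in $\vartheta$ are real, and hence the polynomial $g$ is real-rooted.

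### 4.2 An Exactly Minimax Schedule

**Theorem 3 (Restarts are exactly minimax).** *Let $m\ge2$, let $N$ be even with $N\ge m\log(8N+1)$, and let $k=mN$. There is a $\lambda$ with*
$$\tfrac12k(m+1)<L/\lambda<\tfrac52k(m+1)$$
*for which the unique minimizer of $\rho$ over $(\eta_j)\in[0,1]^{k-1}$ is*
$$\eta_j=0\ \text{ if $m$ divides $j$},\qquad\eta_j=1\ \text{ otherwise}.$$
*The same holds for $\bar\rho$, with a possibly different $\lambda$ in the same range.*

For example, $(m,N)=(10,64)$ qualifies. Gradient descent with step size $1/L$ needs order $L/\lambda\asymp km$ steps, so the speed-up is of order $m$. The theorem covers budgets as small as $k\asymp R^{2/3}(\log R)^{1/3}$.

**Proof.** Let $(w_+,w_-)=(\sqrt x,\sqrt x)$ for $\rho$, and $(w_+,w_-)=(1,x)$ for $\bar\rho$. Put
$$M(g)=\sup_{0<s\le L}\max\{\Delta/w_+,\,-\Delta/w_-\}.$$
In the first case, $\rho=1+M^2$. In the second, $\bar\rho\ge(1+M)^2$, with equality if $0\le g\le1$.

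The proposed schedule has map $g=\cos^k\vartheta\cos^N(m\vartheta)\in[0,1]$. It therefore suffices to show that it uniquely minimizes $M$. Its slope is $c=k(m+1)/(2L)$, and its first zero $\zeta_1$ is at $m\vartheta=\pi/2$.

*Choosing $\lambda$.* Let $M_\pm$ be the supremum of $\pm\Delta/w_\pm$ over $(0,\zeta_1]$. Both are continuous in $\lambda$. On this interval, the product form of $g$ gives $1-cs\le g\le e^{-cs}$.

- At $\lambda=1/c$ we have $\Delta\le0$, so $M_+=0<M_-$.
- At $\lambda=1/(5c)$ we have $\zeta_1\ge5\lambda$ and $\Delta\ge\max\{x(4-x)/5,-1\}$. So $M_+\ge4/(5\sqrt2)>1/2\ge M_-$.

Fix an intermediate $\lambda$ at which $M_+=M_-=:M_0>0$.

Near zero $\Delta$ is positive and tends to zero, so the two suprema are attained at points $s_+,s_->0$. Concavity of $\log(1+\Delta)$ gives $s_+<s_-$. Since $\zeta_1$ is a multiple zero of $g$, the function $-\Delta/w_-$ has negative derivative there. Hence $s_-<\zeta_1$.

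*Beyond the first zero.* Let $\varphi=m\vartheta\ge\pi/2$. Then $x\le5cL\vartheta^2\le4N\varphi^2$. By the hypothesis on $N$ and Bernoulli's inequality,
$$g\le e^{-N\varphi^2/(2m)}\le(1+8N)^{-\varphi^2/2}\le\frac1{1+4N\varphi^2}\le\frac1{1+x}.$$
So $-1\le\Delta\le0$ there. Since $\Delta(\zeta_1)=-1$ and $w_-$ increases, we conclude that $M(g)=M_0$.

*Competitors.* Suppose $\tilde g=\cos^k\vartheta\cdot\tilde q_k$ has $M(\tilde g)\le M_0$. Then
$$\tilde g(s_+)\le g(s_+),\qquad\tilde g(s_-)\ge g(s_-).$$
Moreover, for $s\le s_-$,
$$(1+x)\tilde g(s)\ge1-M_0w_-(x)\ge(1+s_-/\lambda)g(s_-)>0 .$$
Theorem 1 therefore applies to $\tilde q_k$, with $T=k$, up to the point corresponding to $s_-$. Cancelling the common factor $\cos^k\vartheta$, the effective period is at least $m$ at $s_+$ and at most $m$ at $s_-$. Being nondecreasing, it equals $m$ in between. By analyticity, $\tilde q_k\equiv\cos^N(m\vartheta)$.

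*Identifying the momenta.* We use the persistent random walk (Kac, 1974). Let $S_j=\epsilon_1+\dots+\epsilon_j$, where $\epsilon_1$ is a fair sign and, independently for each $j$, $\epsilon_{j+1}=\epsilon_j$ with probability $(1+\tilde\eta_j)/2$ and $\epsilon_{j+1}=-\epsilon_j$ otherwise. Put $\chi_j=\mathbb Ee^{i\vartheta S_j}$ and $b_j=i\sin\vartheta\,\mathbb E[\epsilon_je^{i\vartheta S_j}]$. Then
$$\chi_{j+1}=\chi_j\cos\vartheta+\tilde\eta_jb_j,\qquad\chi_{j-1}=\chi_j\cos\vartheta-b_j .$$
So $\chi_k=\tilde q_k$, and $S_k$ is distributed as $m$ times a sum of $N$ independent fair signs.

If $\tilde\eta_j<1$, then $S_k=k-2j$ with positive probability, so $m$ divides $j$. Finally,
$$2^{-N}=\mathbb P(S_k=k)=\frac12\prod_j\frac{1+\tilde\eta_j}2$$
forces $\tilde\eta_j=0$ at all $N-1$ multiples of $m$. ∎

### 4.3 Risk Inflation Under an Iteration Budget

Put $\tau=k/\sqrt R$. By the *accelerated regime* we mean $\tau\to\infty$ and $k/R\to0$.

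**Theorem 4 (The price of speed for Nesterov's method).** *In the accelerated regime, over all momentum sequences in $[0,1]$ and at most $k$ steps,*
$$\inf\rho=\rho_*+(K+o(1))\frac{L}{\lambda k^2}.$$

**Proof.** Consider $k'\le k$ steps, and let $c_q,d_q$ be the coefficients of the associated flow. Expanding (9) with $\vartheta^2=s/R+s^2/(3R^2)+\cdots$ gives $c=(c_q+k'/2)/R$ and $d\ge d_q/R^2$. By (6),
$$d\ge\frac43\,\frac{(c-k'/(2R))^3}{\tau^2}.$$
Lemma 2(a) now gives the lower bound, and helper Lemma 4 gives the upper bound. ∎

## 5 HEAVY BALL METHOD

We now allow arbitrary step sizes $\epsilon_j>0$ and arbitrary momenta $\eta_j\ge0$ in
$$\beta^{(j+1)}=\beta^{(j)}+\frac{\epsilon_j}nX^T(y-X\beta^{(j)})+\eta_j(\beta^{(j)}-\beta^{(j-1)}),\qquad\beta^{(0)}=\beta^{(-1)}=0 .$$
The maps satisfy $g_{j+1}=(1+\eta_j-\epsilon_js)g_j-\eta_jg_{j-1}$. Thus $g_k$ is a multiple of the characteristic polynomial of a symmetric tridiagonal matrix, and its zeros are real. They are positive, because $g_j(s)$ is nondecreasing in $j$ for $s\le0$. Conversely, zero momentum and step sizes $1/\zeta_j$ realize any real-rooted polynomial.

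Long steps take us outside the scope of Theorem 1. They improve the constant but not the rate.

**Theorem 5 (The price of speed for heavy ball).** *Let $\xi\approx1.1997$ be the positive solution of $\xi\tanh\xi=1$. In the accelerated regime, over all heavy ball methods with at most $k$ steps,*
$$\inf\rho=\rho_*+\Big(\frac38(1-\xi^{-4})K+o(1)\Big)\frac L{\lambda k^2}.$$

The proof uses logarithmic potentials and is in the appendix. For equal accuracy, the best heavy ball method needs about $0.44$ times as many steps as the best Nesterov schedule.

## 6 CONCLUSION

We determined how closely an early-stopped momentum method can match ridge regression within a given budget. Among damping schedules, the best use of friction is to apply all of it at once, at regular intervals.

Theorem 3 gives the exact optimizer only for particular pairs $(k,\lambda)$. For the others we have the optimal value to leading order, and the exact optimizer remains open. Our lower bounds also concern schedules chosen without looking at the design. Corollary 1 removes that restriction before overshoot, and it would be interesting to know how much a design-dependent schedule can gain afterwards.

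## 7 APPENDIX

### 7.1 Proof of Lemma 1

Iterating (4) shows that the coefficient of $(-s)^j$ in $g$ is the integral of $\prod_{i\le j}W(b_i,a_i)$ over $0<a_1<b_1<\dots<a_j<b_j<T$. It lies in $[0,T^{2j}/(2j)!]$, so $g$ is entire of order at most $1/2$.

Replace $\gamma$ by $\min(\gamma,J)$. Replace each kick by extra friction $-J\log\max(\eta_j,1/J)$ on $[t_j,t_j+1/J]$. As $J\to\infty$, the kernels converge almost everywhere, so the maps converge locally uniformly on $\mathbb C$.

For bounded friction, suppose $g(s)=0$. Multiplying $\frac d{dt}(\Gamma\dot u)=-s\Gamma u$ by $\bar u$ and integrating gives $\int\Gamma|\dot u|^2=s\int\Gamma|u|^2$. Hence $s>0$. Hurwitz's theorem extends this to every schedule. Since $g'(0)<0$, Hadamard's theorem gives a nonempty product. ∎

### 7.2 Proof of Lemma 2

Write $\rho=1+(M_*+\delta)^2$ with $M_*+\delta\ge0$. Since $M_*\sqrt{x_2}<1$, (2) shows that $g>0$ on $[0,x_2]$ whenever $\delta$ is negative or small. It also gives
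$$g(x_1)\le e^{-c_*x_1}(1+\delta x_1/a_1),\qquad g(x_2)\ge e^{-c_*x_2}(1-\delta x_2/a_2).\tag{10}$$
The series $\chi(s)=-s^{-1}\log g(s)=c+ds/2+\cdots$ has nonnegative coefficients. Hence
$$0<\frac d2(x_2-x_1)\le\chi(x_2)-\chi(x_1)\le\frac{\log(1+\delta x_1/a_1)}{x_1}-\frac{\log(1-\delta x_2/a_2)}{x_2}.$$
This forces $\delta>0$.

For (a), the right side is $(1+o(1))\delta(1/a_1+1/a_2)$. So $d\to0$ and $\rho-\rho_*\ge2M_*\delta\ge(B+o(1))d$. Since $\sum_j\zeta_j^{-i}\le d^{i/2}$ for $i\ge2$, we have $\chi(s)=c+ds/2+O(d^{3/2})$ on bounded intervals. Then (10) gives $c\to c_*$.

For (b), the tail hypothesis gives $|\Delta|/\sqrt s\le M_*/2$ beyond some fixed $A>x_2$. Uniformly on $(0,A]$, the expansion of $\chi$ gives
$$\frac{\Delta(s)}{\sqrt s}=E_{c_*}(s)-\sqrt s\,(1+s)e^{-c_*s}\Big(e+\frac d2(s-\bar x)\Big)+o(d+|e|).$$
The maximizers of $|\Delta|/\sqrt s$ therefore approach $\{x_1,x_2\}$. Near $x_i$, the value is at most
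$$M_*+a_i|x_i-\bar x|\,d/2+o(d)+O(|e|).$$
Since $M_*a_i|x_i-\bar x|=B$ for both $i$, squaring gives the claim. ∎

### 7.3 Statement and proof of helper Lemma 3

**Lemma 3.** *The function $H$ in (8) is nonnegative for $|w|\le z<\pi/2$. The function $\tan\circ f^{-1}$ is convex and increasing.*

**Proof.** We first show that
$$1+f(z)\tan z\ge2f'(z).\tag{11}$$
Since $f'=(\tan z-f)/z$, this is equivalent to
$$\Lambda(z)-2+\frac{4+z^2}{2+z\tan z}\ge0 .$$
The left side vanishes at zero, and its derivative is
$$\frac{z^2(\tan z-z)\sec^2z}{(2+z\tan z)^2}\ge0 .$$
This proves (11).

The function $H$ is even in $w$, and $H(z,z)=0$ because $f+zf'=\tan z$. For $0\le w\le z$, the inequality $w\cos w\le\sin w$ and (11) give
$$\partial_wH\le-\sin w\cos z\,\big(1+f\tan z-2f'\big)\le0 .$$
So $H\ge0$.

The derivative of $\tan\circ f^{-1}$ at $f(z)$ is the reciprocal of
$$f'(z)\cos^2z=\int_0^1t\,\frac{\cos^2z}{\cos^2(tz)}\,dt,$$
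which is positive and decreasing in $z$. ∎

### 7.4 Statement and proof of helper Lemma 4

This lemma supplies all three upper bounds. Call a real-rooted polynomial $P$ *stable* if its zeros lie in $(0,1]$ and $|P|<1$ on $(0,1]$.

**Lemma 4.** *Within the budgets of Theorems 2, 4 and 5, one can attain $\rho\le\rho_*+(\kappa Bc_*^3+o(1))/\tau^2$. Here $\kappa=4/3$ for flows and for Nesterov's method. For heavy ball, $\kappa=(\deg P)^2d(P)/c(P)^3$, for any fixed stable $P$.*

**Proof.** For flows, let $\ell$ be real, put $\varphi=\ell\sqrt s$, and let cost mean duration. For iterations, let $\ell=m/\sqrt R$ with $m$ an integer, put $\varphi=m\vartheta\ge\ell\sqrt s$, and let cost mean the number of steps divided by $\sqrt R$. The budget is $\tau$ in each case.

*Main blocks.* Define $G_\ell$ and constants $(b,c_0,d_0)$ as follows.

| Method | $G_\ell$ | $(b,c_0,d_0)$ |
|---|---|---|
| Flow | $\cos\varphi$ | $(1,\frac12,\frac16)$ |
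| Nesterov | $\cos^m\vartheta\cos\varphi$ | $(1,\frac12,\frac16)$ |
| Heavy ball | $P(\sin^2\varphi)$ | $(\deg P,c(P),d(P))$ |

The last block is real-rooted. Indeed, $\sin^2(m\vartheta)$ is a shifted Chebyshev polynomial of degree $m$ in $s$, which takes each value in $(0,1]$ exactly $m$ times on $(0,R]$, counting multiplicity. Its expansion is
$$m^2s/R-m^2(m^2-1)s^2/(3R^2)+\cdots .$$

In each case $G_\ell$ costs $b\ell$, and $\kappa=b^2d_0/c_0^3$. Taylor expansion gives
$$c(G_\ell)\sim c_0\ell^2,\qquad d(G_\ell)\le(d_0+o(1))\ell^4,$$
with $m\to\infty$ in the discrete cases. Also $|G_\ell|\le1$. For $\varphi\le\pi/2$ we have $|G_\ell|\le e^{-a\ell^2s}$, with a fixed $a>0$. For heavy ball, this last bound follows from $P'(0)<0$ and stability.

*Damped blocks.* Friction $2/t$, and Nesterov momenta $\eta_j=j/(j+2)$, respectively give
$$Q_\ell=\frac{\sin\varphi}\varphi,\qquad Q_\ell=\cos^m\vartheta\,\frac{\sin((m+1)\vartheta)}{(m+1)\sin\vartheta}.$$
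The second is a real-rooted polynomial of degree $m$, so it is also available to heavy ball. Each costs $\ell$ and satisfies $c(Q_\ell)=O(\ell^2)$ and $|Q_\ell|\le\min\{1,1/(\ell\sqrt s)\}$. For $\varphi\ge\pi/2$ we have $|Q_\ell|\le2/\pi$, using $(m+1)\sin(\pi/(2m))\ge\pi/2$ in the discrete case.

*The schedule.* Fix $\delta>0$. Take $\ell\sim(1+\delta)bc_*/(c_0\tau)$, so that $m\asymp R/k\to\infty$ in the discrete cases. With $J=\lceil5\log\tau\rceil$, let
$$g=G_\ell^{\,N}\,G_{\ell'}\,Q_\ell^{\,J},\qquad0\le\ell'<\ell .$$
Start from $N=\ell'=0$ and increase $\ell'$. Whenever it reaches $\ell$, reset it and increase $N$ by one. Stop when $c+\bar xd/2$ first reaches $c_*$. The overshoot $e$ is zero for flows, and is $O(m/R+\ell^4)=o(\tau^{-2})$ for iterations.

At that point $N\sim c_*/(c_0\ell^2)$. The cost is asymptotic to $\tau/(1+\delta)$, which is within budget, and
$$d\le\big((1+\delta)^2+o(1)\big)\kappa c_*^3/\tau^2 .$$
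For $\varphi\le\pi/2$, we have $s|g|\le se^{-aN\ell^2s}=O(1)$. For $\varphi\ge\pi/2$, we have $s|g|\le\ell^{-2}(2/\pi)^{J-2}=O(1)$, because $5\log(\pi/2)>2$. Apply Lemma 2(b) and let $\delta\downarrow0$. ∎

### 7.5 Proof of Theorem 5

Put $Z=\xi^2\in(1,3/2)$. From $\tanh\xi=1/\xi$ we get
$$C:=\cosh2\xi=\frac{Z+1}{Z-1},\qquad S:=\sinh2\xi=\frac{2\xi}{Z-1}.$$
The constant in the theorem is $\kappa_*Bc_*^3$, where $\kappa_*=(1-Z^{-2})/2$.

**The lower bound.** By Lemma 2(a), it suffices to prove $d\ge(\kappa_*-o(1))c^3/\tau^2$ when $\rho\to\rho_*$. In that case (2) eventually gives $|g|\le1$ on $[1,R]$.

Let $A_1=-(Z-1)(Z+5)/4$ and $A_2=(Z-1)^2/4$. Since $|A_1|+A_2<1$, the weight in
$$F(v)=\frac1\pi\int_0^\pi\log|2(v-\cos\varphi)|\,(1+A_1\cos\varphi+A_2\cos2\varphi)\,d\varphi$$
is positive. For real $v=(u+1/u)/2$ with $|u|\ge1$, we have the classical expansion
$$\log|2(v-\cos\varphi)|=\log|u|-2\sum_{j\ge1}\operatorname{Re}(u^{-j})\frac{\cos j\varphi}j .$$
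It gives $F(v)=-A_1v-A_2(v^2-\frac12)+\Psi(v)$, where $\Psi=0$ on $[-1,1]$ and
$$\Psi(\pm\cosh t)=t\pm A_1\sinh t+\tfrac12A_2\sinh2t,\qquad t\ge0 .$$

We claim that $\Psi\ge0$. With the minus sign, every term is nonnegative. With the plus sign, the expression vanishes at $t=0$, and substituting $C$ and $S$ shows that it has a double zero at $t=2\xi$. Its derivative is a quadratic in $\cosh t$ with positive leading coefficient. By Rolle's theorem, the derivative vanishes once in $(0,2\xi)$ as well as at $2\xi$. Its signs are therefore $+,-,+$, which proves the claim.

Now let $\sqrt h=(Z-1)c/(Z\tau)$ and $v_0=-1-2/(hR)$. Then $h\to0$ and $hR\asymp R^2/k^2\to\infty$. Under the substitution $1/s=h(v-v_0)/2$,
$$g(s)=\prod_j\frac{v-v_j}{v-v_0},\qquad v_j=v_0+\frac2{h\zeta_j}.$$
The interval $v\in[-1,1]$ eventually corresponds to a subset of $[1,R]$, where $\log|g|\le0$. Integrating against the weight, and using $\Psi\ge0$ and $v_0\le-1$,
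$$0\ge\sum_j\big(F(v_j)-F(v_0)\big)\ge\frac{(4A_2-2A_1)c}h-\frac{4A_2d}{h^2}-k\Psi(v_0).$$
Here $4A_2-2A_1=\frac32(Z^2-1)$, and
$$\Psi(v_0)\sim\frac{2(1-A_1+A_2)}{\sqrt{hR}}=\frac{Z(Z+1)}{\sqrt{hR}}.$$
Multiplying by $h^2$ gives
$$(Z-1)^2d\ge\tfrac32(Z^2-1)ch-(1+o(1))Z(Z+1)\tau h^{3/2}=\big(\tfrac12-o(1)\big)(Z^2-1)ch .$$
Substituting the value of $h$ gives the required bound.

**The upper bound.** By Lemma 4, it suffices to find stable polynomials whose $\kappa$ approaches $\kappa_*$. We first construct the limiting distribution of their zeros.

For real $|a|>1$, let $\nu_a$ be the probability measure on $[-1,1]$ with density
$$\frac{\sqrt{a^2-1}}{\pi|a-v|\sqrt{1-v^2}}.$$
This is the balayage of $\delta_a$ onto $[-1,1]$ (Saff and Totik, 1997, Section II.4), and
$$\int\log|v-v'|\,d\nu_a(v')=\log|v-a|-\operatorname{arcosh}|a|,\qquad v\in[-1,1].\tag{12}$$
Fix $t>0$, and now put $v_0=-\cosh t$ and $q=\tanh(t/2)/\xi$. Define
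$$\nu=\nu_{v_0}-q\nu_C+q\delta_C,\qquad D(v)=\frac{\sinh t}{v-v_0}-\frac{qS}{C-v}.$$
The function $D$ decreases on $[-1,C)$, and $D(1)=0$. On $[-1,1]$, the density of $\nu$ is $D(v)/(\pi\sqrt{1-v^2})$. So $\nu$ is a probability measure.

Let
$$V(v)=\int\log|v-v'|\,d\nu(v')-\log(v-v_0).$$
By (12), $V=2\tanh(t/2)-t<0$ on $[-1,1]$, and $V$ is continuous at $1$. Partial fractions give $V'=D/\sqrt{v^2-1}<0$ on $(1,C)$. Hence $\max_{[-1,C]}V<0$.

Choose $v_1,\dots,v_b\in[-1,C]$ whose empirical measures converge weakly to $\nu$ as $b\to\infty$. Set
$$P(s)=\prod_{j=1}^b\frac{v-v_j}{v-v_0},\qquad s=\frac{\cosh t-1}{v-v_0}.$$
The range $v\ge-1$ corresponds to $0<s\le1$, so $P$ is a real-rooted polynomial with zeros in $(0,1]$.

The kernel $\log|v-v'|$ is a decreasing limit of continuous kernels. Weak convergence therefore gives
$$\limsup_{b\to\infty}\ \max_{v\in[-1,C]}\frac1b\log|P|\le\max_{[-1,C]}V<0 .$$
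For $v>C$, every factor of $P$ lies in $(0,1)$. So $P$ is stable for large $b$.

As $b\to\infty$, its $\kappa$ tends to $(\cosh t-1)m_2/m_1^3$, where $m_i=\int(v-v_0)^i\,d\nu$. Direct integration gives
$$m_1=\sinh t+qS,\qquad m_2=\sinh t\cosh t+qS(C+2\cosh t).$$
As $t\downarrow0$,
$$m_1\sim\frac{tZ}{Z-1},\qquad m_2\sim\frac{tZ(Z+1)}{(Z-1)^2}.$$
Thus $(\cosh t-1)m_2/m_1^3\to(Z^2-1)/(2Z^2)=\kappa_*$. ∎
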